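\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{\textbf{A}}[section]

\def\PARIS{\texttt{PARIS}}
\def\PPG{\texttt{PPG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\ts}{\theta_\star}

\begin{document}

\title{Lower bounds and the value of burn-in\\ for learning with {\PARIS} particle Gibbs}
\author{Claude}
\date{Autonomous unpublished manuscript}
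\maketitle

\begin{abstract}
The {\PARIS} particle Gibbs (\PPG) sampler estimates the score of a hidden Markov model by running $k$ conditional particle sweeps and discarding the first $k_0$. In likelihood maximisation the frozen path is handed from one gradient step to the next, which seems to make this burn-in redundant. We show that it is not redundant when the record is long and the step sizes are deterministic and non-increasing. Our first result holds near a non-degenerate maximum of any smooth, uniformly strongly mixing model, as the record grows with the tuning fixed. In the worst case over nearby initialisations, some such schedule (with matrix steps allowed) halves the error if and only if the mean autocovariance of the score over the retained sweeps lies below the observed information, up to factors depending only on the dimension. Let $\delta$ be the ratio of observed to missing information. Under a non-degeneracy condition on the score, halving the error then costs at least of order $(k_0+1)\delta^{-1/(k_0+1)}$ particles per observation. Our second result is a two-state example in which this order is exact, non-asymptotically and for steps of any size. There, burn-in lowers the optimal cost from order $1/\delta$ to order $\log(1/\delta)$.
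\end{abstract}

\section{Introduction}

In a \emph{hidden Markov model} (HMM), the gradient of the log-likelihood is the posterior expectation of an additive functional of the hidden path. A standard way to maximise the likelihood is to estimate this expectation by a few steps of a Markov chain, update the parameter, and resume the chain where it stopped \cite{gu,younes,lindholm}. Cardoso, Janati El Idrissi, Le Corff, Moulines and Olsson \cite{ppg} do this with the {\PPG} sampler, which combines particle Gibbs \cite{adh} with the {\PARIS} smoother \cite{paris}; see also \cite{cmo}. Each gradient step uses $k$ sweeps with $N$ particles and discards the first $k_0$ sweeps. They prove that the bias decays geometrically in $k_0$. Building on \cite{karimi}, they also prove a convergence bound for non-increasing step sizes whose constants improve as the bias decreases.

An upper bound cannot show that bias reduction is needed, and there are reasons to doubt it. The algorithm converges for every fixed $k$. The experiment in \cite[Appendix~D.2]{ppg} favours small $k_0$, which its authors tentatively attribute to the reuse of the frozen path. For variational inference, the analysis of \cite{kim} suggests giving up mixing speed for lower variance. Finally, the sampler is now known to contract at a rate independent of the record length \cite{klsv}.

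In this paper, we prove lower bounds that determine what burn-in is worth. After each update, the frozen path is still typical of the old parameter, and it pulls the next gradient estimate back towards that value. The pull is proportional to the \emph{missing} information, while the true gradient is proportional to the \emph{observed} information. When the ratio $\delta$ of the latter to the former is small, the pull dominates, even if the sampler mixes rapidly and the Monte Carlo variance is negligible.

Our first result, Theorem~\ref{thm:local}, is local and concerns long records. For every smooth, uniformly strongly mixing model, it identifies one number $\Lambda$ that decides whether a run can reduce the worst-case error near a non-degenerate maximum. The lower bound covers all deterministic non-increasing sequences of gain matrices, including those that begin with unstable steps and could exploit cancellations. It implies (Theorem~\ref{thm:budget}) that, if the score is correlated with functions of single states, the total number of particles per observation must be at least of order
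\begin{equation}\label{eq:law}
(k_0+1)\,\delta^{-1/(k_0+1)} .
\end{equation}
This is $1/\delta$ without burn-in, $\delta^{-1/2}$ with one discarded sweep, and $\log(1/\delta)$ at best. Our second result, Theorem~\ref{thm:example}, shows that \eqref{eq:law} is exact up to absolute constants in a two-state model. It is global, needs a record of length only of order $\delta^{-2}$, and allows non-increasing steps of any size; its lower bound uses one specified initial path.

The role of missing information in the rate of EM goes back to \cite{dlr}. The closest calculation known to us is in \cite[Appendix~F]{kuntz}, which finds mean-field rates and optimal constant steps for Langevin-based algorithms in a Gaussian toy model. The principle that a driven system feels a drag given by an integrated autocovariance comes from linear response theory \cite{sivak}. Discarding samples is known to help in least squares with Markovian data that do not depend on the parameter \cite{nagaraj}, and inner loops improve complexity bounds in bilevel optimisation by polynomial factors \cite{ji}. We know of no earlier lower bound for learning with a persistent chain that holds model by model and over all non-increasing schedules, nor of an earlier form of \eqref{eq:law}.

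Section~\ref{sec:background} describes the model and the algorithm. Section~\ref{sec:local} contains the general results and Section~\ref{sec:example} the example. Proofs are given in the appendices.

\paragraph{Notation.}
We write $|u|$ for the Euclidean norm, $\|A\|$ for the operator norm, $|u|_A^2=u^\top Au$, and $\preceq$ for the positive semi-definite order. For a function $f$ of a path $x_{0:t}$, $\osc_r(f)$ is the largest change in $f$ caused by altering $x_r$ alone. For a measure $\eta$ and a kernel $K$, $\eta f=\int f\,\rmd\eta$ and $Kf(x)=\int f(x')K(x,\rmd x')$. The total variation distance takes values in $[0,1]$.

\section{Background}\label{sec:background}

\subsection{Hidden Markov models}

Fix a record of length $t$, a standard Borel state space and an initial law $\eta_0$. For $\theta\in\mathbb{R}^d$ and $0\le s<t$, let $m_{s,\theta}$ be a transition density with respect to $\eta_0$, and let $g_{s,\theta}>0$ be the likelihood of the observation at time $s$. The joint-smoothing distribution is
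\[
\pi_\theta(\rmd x_{0:t})=\frac{1}{Z_\theta}\,\eta_0(\rmd x_0)\prod_{s=0}^{t-1}g_{s,\theta}(x_s)\,m_{s,\theta}(x_s,x_{s+1})\,\eta_0(\rmd x_{s+1}).
\]
The log-likelihood per observation is $v(\theta)=t^{-1}\log Z_\theta$. Put $\sigma_{s,\theta}=\nabla_\theta\log(g_{s,\theta}m_{s,\theta})$ and $S_\theta(x_{0:t})=\sum_{s<t}\sigma_{s,\theta}(x_s,x_{s+1})$. The identities of Fisher and Louis \cite{louis} read
\begin{equation}\label{eq:louis}
t\,\nabla v(\theta)=\pi_\theta S_\theta,\qquad
t\,\nabla^2v(\theta)=\pi_\theta(\nabla S_\theta)+\Cov_{\pi_\theta}(S_\theta,S_\theta).
\end{equation}

\subsection{{\PARIS} particle Gibbs}

Let $N\ge2$ and $M\ge1$. A \emph{sweep} takes a parameter $\theta$ and a frozen path $\zeta$, and builds a cloud $\boldsymbol\xi=(\xi_s^i)$, $0\le s\le t$, $1\le i\le N$. At time $s$, a uniformly chosen particle is set to $\zeta_s$. The other $N-1$ are drawn independently from $p_s$, where $p_0=\eta_0$ and
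\[
p_{s+1}(\rmd x)\propto\sum_{j=1}^N g_{s,\theta}(\xi_s^j)\,m_{s,\theta}(\xi_s^j,x)\,\eta_0(\rmd x).
\]
Each particle $\xi_{s+1}^i$ receives $M$ independent backward indices $J_s^{i,1},\dots,J_s^{i,M}$, equal to $j$ with probability proportional to $g_{s,\theta}(\xi_s^j)m_{s,\theta}(\xi_s^j,\xi_{s+1}^i)$. Starting from $\beta_0^i=0$, one computes
\[
\beta_{s+1}^i=\frac1M\sum_{l=1}^M\Big\{\beta_s^{J_s^{i,l}}+\sigma_{s,\theta}\big(\xi_s^{J_s^{i,l}},\xi_{s+1}^i\big)\Big\}.
\]
The sweep returns $\widehat S=N^{-1}\sum_i\beta_t^i$ and a new path $\zeta'$, obtained by following first backward indices from a uniformly chosen terminal particle. Let $K_\theta$ be the kernel from $\zeta$ to $\zeta'$. We use two facts.
\begin{enumerate}[label=(P\arabic*)]
\item If $\zeta\sim\pi_\theta$, then $\zeta$ and $\zeta'$ are i.i.d.\ given $\boldsymbol\xi$ (\cite{dkp}; \cite[Theorem~3 and Proposition~2]{ppg}). As for any two-stage Gibbs sampler \cite{lwk}, $K_\theta$ therefore preserves $\pi_\theta$ and is self-adjoint on $L^2(\pi_\theta)$, with spectrum in $[0,1]$.
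\item $\widehat S$ is the conditional expectation of $S_\theta(\zeta')$ given the past, the cloud and the multisets $\{J_s^{i,1},\dots,J_s^{i,M}\}$. Indeed, under this conditioning the first indices are independent and uniform on their multisets.
\end{enumerate}
Of $\widehat S$ we use only that it is a conditional expectation of $S_\theta(\zeta')$ given at least the past. Our results thus hold for every $M$, for full Rao--Blackwellisation, and for the single-path estimator $S_\theta(\zeta')$.

\subsection{Score ascent}

Fix $0\le k_0<k$ and deterministic symmetric positive definite \emph{gains} $G_1,\dots,G_n$. At iteration $i\ge0$, run $k$ sweeps at the parameter $\theta_i$, starting from the current frozen path. With outputs $\widehat S[i,1],\dots,\widehat S[i,k]$, set
\begin{equation}\label{eq:ascent}
H_i=\frac{1}{t(k-k_0)}\sum_{\ell=k_0+1}^k\widehat S[i,\ell],\qquad \theta_{i+1}=\theta_i+G_{i+1}H_i ,
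\end{equation}
and keep the last path. For $G_i=\gamma_i\Id$ this is the score ascent of \cite[Section~4]{ppg}, with the gradient divided by $t$. The gains are \emph{non-increasing} if $G_1\succeq\dots\succeq G_n$, as \cite[Theorem~2]{ppg} requires. The \emph{budget} of a run is the number of particles simulated per observation,
\[
B=nk(N-1).
\]

\section{Learning near a maximum of the likelihood}\label{sec:local}

In this section we assume strong mixing, uniformly in the parameter, together with smoothness.

\begin{assumption}\label{ass}
\begin{enumerate}[label=(\roman*),nosep]
\item The functions $\log g_{s,\theta}(x)$ and $\log m_{s,\theta}(x,x')$, and their first three derivatives in $\theta$, are bounded in norm by a constant $L$.
\item The point $\ts$ satisfies $\nabla v(\ts)=0$, and $\I=-\nabla^2v(\ts)$ is positive definite.
\end{enumerate}
\end{assumption}

We write $\pi$, $K$ and $S$ for the objects at $\ts$. Unlabelled covariances of path functions are taken under $\pi$.

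\subsection{The drag of the frozen path}

Define
\[
C_\ell=\frac1t\Cov(K^\ell S,S),\qquad
\Gamma_j=\frac1{k-k_0}\sum_{\ell=k_0+1}^kC_{jk+\ell}.
\]
Then $\J=C_0$ is the missing information per observation, and $\I$ is the observed information. We start the algorithm from $\theta_0$, with a frozen path drawn exactly from $\pi_{\theta_{-1}}$, where
\begin{equation}\label{eq:start}
|\theta_{0}-\ts|_\I\le\varepsilon,\qquad|\theta_{-1}-\ts|_\I\le\varepsilon,\qquad 0<\varepsilon\le1 .
\end{equation}
Allowing $\theta_{-1}\ne\theta_0$ accounts for the lag left by an earlier parameter update.

\begin{proposition}\label{prop:linear}
Assume \textbf{A}\ref{ass} and \eqref{eq:start}. Let $u_{-1}=\theta_{-1}-\ts$, $u_0=\theta_0-\ts$ and
\begin{equation}\label{eq:linear}
u_{i+1}=u_i-G_{i+1}\Big\{\I u_i+\sum_{j=0}^i\Gamma_j(u_{i-j}-u_{i-j-1})\Big\}.
\end{equation}
Then $\E|\theta_n-\ts-u_n|_\I\le\varepsilon\,\mathsf r$, where
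\[
\mathsf r=\mathsf c\Big(\sqrt\varepsilon+\frac1{\varepsilon\sqrt t}\Big)
\]
and $\mathsf c$ depends only on $L,d,N,k,n$ and on upper bounds for $\|\I^{-1}\|$ and $\max_i\|G_i\|$.
\end{proposition}

The sum in \eqref{eq:linear} is the drag. With the quantities that enter $\mathsf c$ held fixed, the remainder $\mathsf r$ vanishes whenever $t^{-1/2}\ll\varepsilon\ll1$. For instance, $\varepsilon=t^{-1/3}$ gives $\mathsf r=2\mathsf c\,t^{-1/6}$.

\subsection{A threshold for progress}

Let $\risk$ be the supremum of $\varepsilon^{-1}\E|\theta_n-\ts|_\I$ over the starts \eqref{eq:start}. Let $\risk_{\rm eq}\le\risk$ be the supremum over the equilibrium starts $\theta_{-1}=\theta_0$. Call a gain $G$ \emph{stable} if all solutions of \eqref{eq:linear} with $G_i\equiv G$ and $u_{-1}=u_0$ are bounded. Finally, put
\[
\bar\Gamma=\frac1n\sum_{j=0}^{n-1}\Gamma_j,\qquad \Lambda=\lambda_{\max}(\I^{-1}\bar\Gamma).
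\]
If the sweeps of the run are numbered $1,\dots,nk$, then $\bar\Gamma$ is the mean of $C_\ell$ over the numbers $\ell$ of the retained sweeps.

\begin{theorem}\label{thm:local}
Assume \textbf{A}\ref{ass}, and let $\mathsf r$ be as in Proposition~\ref{prop:linear}.
\begin{enumerate}[label=(\roman*)]
\item For all non-increasing gains, stable or not,
\[
\risk\ge1-\sqrt{\frac{5}{2\Lambda}}-\mathsf r .
\]
\item For all stable gains, monotone or not,
\[
\risk_{\rm eq}\ge\frac{\Lambda-1}{\Lambda+1}-\mathsf r .
\]
\item If $6d\Lambda\le\rho$ for some $\rho\in(0,1)$, then the constant gain $(1-\rho^{1/n})\I^{-1}$ gives
\[
\risk\le\rho\log(\rme/\rho)+\mathsf r .
\]
\end{enumerate}
\end{theorem}

Up to the remainder, no non-increasing schedule halves the error if $\Lambda>10$, and a constant one does if $\Lambda\le1/(40d)$. Neither threshold depends on the mixing constant or on the tuning. In all three parts the gains may be chosen with full knowledge of the model. Part~(ii) shows that, for stable gains, the obstruction remains when the first path is an exact posterior draw.

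\subsection{The value of burn-in}

For $a\in\mathbb{R}^d$ with $a^\top\J a>0$, define
\[
\delta_a=\frac{a^\top\I a}{a^\top\J a},\qquad
\alpha_a=\sup_\phi\frac{\Cov(a^\top S,\phi)^2}{\Var(a^\top S)\max\{\Var(\phi),t+1\}},
\]
where $\phi$ ranges over the sums $\sum_{s=0}^t\phi_s(x_s)$ with $|\phi_s|\le1$. The number $\alpha_a\in[0,1]$ measures the correlation of the score with functions of single states, and does not depend on the algorithm. For example, if $|a|=1$ and the transitions do not depend on $\theta$, the choice $\phi=a^\top S/L$ gives $\alpha_a\ge\min\{1,a^\top\J a/(2L^2)\}$.

\begin{theorem}\label{thm:budget}
Assume \textbf{A}\ref{ass}.
\begin{enumerate}[label=(\roman*)]
\item Suppose that non-increasing gains achieve $\risk+\mathsf r\le1/2$, or that stable gains achieve $\risk_{\rm eq}+\mathsf r\le1/2$. Then, for every $a$ as above,
\[
B\ \ge\ \frac{\alpha_a}2\,(k_0+1)\,(10\delta_a)^{-1/(k_0+1)}\ \ge\ \frac{\rme\,\alpha_a}{2}\log\frac1{10\delta_a}.
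\]
\item There is $N_0$, depending only on $L$, such that for $N=N_0$, any $n\ge1$ and any $k=k_0+1$ with $2^k\ge40d\,\lambda_{\max}(\I^{-1}\J)$, a constant gain achieves $\risk\le0.44+\mathsf r$.
\end{enumerate}
\end{theorem}

Let $a$ minimise $\delta_a$, so that $\delta=\delta_a=1/\lambda_{\max}(\I^{-1}\J)$. For fixed $L$ and $d$, and $\alpha_a$ bounded away from zero, the least budget that halves the error on long records is then of order $\log(1/\delta)$ as $\delta\to0$. Without burn-in it is at least of order $1/\delta$, however it is divided between particles, sweeps and gradient steps.

\section{An example with matching bounds}\label{sec:example}

The remainder $\mathsf r$ depends on the tuning, so Section~\ref{sec:local} does not say how long the record must be, and it does not cover gains that grow with $t$. The next example has neither limitation.

Let the states $X_1,\dots,X_t\in\{-1,1\}$ be independent with mean $\tanh\theta$, and let $X_0$ be uniform. For $1\le s<t$ we observe a sign $y_s$, which equals $X_s$ with probability $(1+\sqrt\delta)/2$. Here $\delta\le1/100$ is known. Up to a constant factor,
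\[
g_s(x)=1+h_sx,\qquad h_s=\sqrt\delta\,y_s\quad(1\le s<t),\qquad h_0=h_t=0 .
\]
We fix any record such that
\begin{equation}\label{eq:data}
\mu_\star:=\frac{1}{\sqrt\delta\,(t-1)}\sum_{s=1}^{t-1}y_s\in\Big[-\frac34,-\frac14\Big].
\end{equation}
By Chebyshev's inequality, data generated with $\tanh\theta=-1/2$ satisfy \eqref{eq:data} with probability at least $1-16/(\delta(t-1))$. With $\mu=\tanh\theta$, differentiating $v(\theta)=t^{-1}\sum_s\log(1+h_s\mu)$ gives
\begin{equation}\label{eq:gradient}
v'(\theta)=\frac{t-1}{t}\;\delta\;\frac{(1-\mu^2)(\mu_\star-\mu)}{1-\delta\mu^2}.
\end{equation}
So $v$ is unimodal, with maximum at $\ts=\operatorname{artanh}\mu_\star\in[-1,-1/4]$. The observed information is of order $\delta$ and the missing information is of order one. The bound on $\log m_{s,\theta}$ in \textbf{A}\ref{ass} holds here only for bounded $\theta$, and we do not use it. Mixing is nevertheless rapid for all $\theta$: a sweep updates the coordinates independently, each with second eigenvalue at most $11/(9N)$.

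Run \eqref{eq:ascent} from $\theta_0=0$ with scalar gains $\gamma_i$. As in \cite[Theorem~2]{ppg}, return $\theta_\varpi$, where $\varpi$ is independent of the run and $\prob(\varpi=j)\propto\gamma_{j+1}$ for $0\le j\le n$. We measure the fraction of the likelihood gap that remains,
\[
\mathcal G=\frac{\E[v(\ts)-v(\theta_\varpi)]}{v(\ts)-v(\theta_0)} .
\]

\begin{theorem}\label{thm:example}
Consider the model above, with a record satisfying \eqref{eq:data}.
\begin{enumerate}[label=(\roman*)]
\item Let $t\ge\delta^{-2}$, and let the first frozen path be $(1,\dots,1)$. For all $N,M,k,k_0,n$ and all deterministic steps $\gamma_1\ge\dots\ge\gamma_{n+1}>0$,
\[
\mathcal G\ \ge\ \frac12-C\delta\Big(\frac{2B}{k_0+1}\Big)^{k_0+1},
\]
where $C$ is an absolute constant.
\item For every $\tau>0$ there is $A_\tau$ with the following property. If $t\ge A_\tau\delta^{-2}$, then for every $k_0\ge0$ there are $N,k,n$ with
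\[
B\le A_\tau(k_0+1)\,\delta^{-1/(k_0+1)}
\]
such that the constant step $1/\delta$ gives $\mathcal G\le\tau$, for every $M$ and every first path.
\end{enumerate}
Hence, if $t\delta^2$ exceeds an absolute constant, the least budget with which non-increasing steps and burn-in $k_0$ guarantee $\mathcal G\le1/4$ from every first path is within absolute constant factors of \eqref{eq:law}.
\end{theorem}

\begin{remark}
Monotonicity cannot be dropped. Take $k=1$ and $k_0=0$, and let all steps be zero except every $k'$-th. This reproduces the algorithm with $k'$ sweeps and burn-in $k'-1$. In the example, a periodic schedule therefore succeeds with a budget of order $\log(1/\delta)$, while every non-increasing schedule for the same recursion needs order $1/\delta$. For comparison, the non-monotone schedules of \cite{silver} accelerate exact gradient descent by a power of the condition number.
\end{remark}

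\section{Conclusion}

On long records with weakly identified parameters, reusing the frozen path does not replace burn-in, and no deterministic non-increasing schedule makes up the difference. The geometric bias reduction of \cite{ppg} can thus be worth an exponential factor in learning. Theorem~\ref{thm:budget} shows that a logarithmic budget remains necessary.

Our results concern the phase in which the error is larger than the Monte Carlo noise. They do not say that burn-in improves the final accuracy, where variance matters, so they do not conflict with the experiment in \cite[Appendix~D.2]{ppg}. They also do not cover momentum or steps chosen from the output of the sampler.

\appendix

\section{Proof of Theorem~\ref{thm:local}}

By Proposition~\ref{prop:linear}, which is proved in Appendix~\ref{app:linear}, it suffices to treat \eqref{eq:linear} with $\varepsilon=1$ and $\mathsf r=0$. Replace $u_i$, $G_i$ and $\Gamma_j$ by $\I^{1/2}u_i$, $\I^{1/2}G_i\I^{1/2}$ and $\I^{-1/2}\Gamma_j\I^{-1/2}$. This preserves monotonicity, stability and $\Lambda$, so we may assume $\I=\Id$. Let $a$ be a unit eigenvector of $\bar\Gamma$ with eigenvalue $\Lambda$.

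By (P1) and the spectral theorem, the $C_\ell$ are the moments of a positive semi-definite matrix measure on $[0,1]$. Multiply this measure by $(k-k_0)^{-1}\sum_{\ell=k_0+1}^kx^\ell$ and take its image under $x\mapsto x^k$. This gives
\[
\Gamma_j=\int_{[0,1]} x^j\,\Xi(x)\,\nu(\rmd x)
\]
for a finite measure $\nu$ and symmetric matrices $\Xi(x)\succeq0$. Write $\langle w,w'\rangle_x=w^\top\Xi(x)w'$ and $A_j=\Id+\Gamma_j$. In terms of the increments $\Delta_i=u_i-u_{i-1}$, recursion \eqref{eq:linear} is
\begin{equation}\label{eq:system}
G_i^{-1}\Delta_i+\sum_{l=1}^{i-1}A_{i-1-l}\Delta_l=-u_0-\Gamma_{i-1}(u_0-u_{-1}),\qquad i\ge1 .
\end{equation}

\subsection{An energy identity}

The next lemma is a multiplier argument in the spirit of absolute stability theory \cite{zames}. Given any vectors $\chi_1,\dots,\chi_n$, put, for $0\le i\le n$,
\begin{equation}\label{eq:defs}
z_i=a+\sum_{l=1}^i\chi_l,\qquad w_i(x)=\sum_{l=1}^ix^{i-l}\chi_l,\qquad
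f_i=a+\sum_{l=1}^iA_{i-l}\chi_l=z_i+\int\Xi\,w_i\,\rmd\nu .
\end{equation}
Put also $E_m(x)=\sum_{i=1}^m\langle\chi_i,w_i+w_{i-1}\rangle_x$ and $D_m=\int E_m\,\rmd\nu$.

\begin{lemma}\label{lem:energy}
For $0\le m\le n$ we have $E_m\ge0$ and
\begin{equation}\label{eq:energy}
\sum_{i=1}^m\langle\chi_i,f_i+f_{i-1}\rangle=|z_m|^2-1+D_m .
\end{equation}
If $|z_n|\le1$, then $D_n\ge\Lambda(1-|z_n|)^2$.
\end{lemma}

\begin{proof}
Identity \eqref{eq:energy} follows from $\langle\chi_i,z_i+z_{i-1}\rangle=|z_i|^2-|z_{i-1}|^2$. Next,
\[
\chi_i=w_i-xw_{i-1}=\tfrac{1+x}2(w_i-w_{i-1})+\tfrac{1-x}2(w_i+w_{i-1}),\qquad w_0=0 .
\]
Summing over $i$ gives
\begin{align*}
E_m(x)&=\tfrac{1+x}2|w_m|_x^2+\tfrac{1-x}2\sum_{i=1}^m|w_i+w_{i-1}|_x^2\ \ge0,\\
z_n-a&=\tfrac{1+x}2w_n+\tfrac{1-x}2\sum_{i=1}^n(w_i+w_{i-1}).
\end{align*}
By the Cauchy--Schwarz inequality, $|z_n-a|_x^2\le\frac12\{1+x+n(1-x)\}E_n(x)$. Since $x^j+x^{n-j}\le1+x^n$,
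\[
\{1+x+n(1-x)\}\sum_{j=0}^{n-1}x^j=\sum_{j=0}^{n-1}(x^j+x^{n-j})+n(1-x^n)\le2n .
\]
Thus $E_n(x)\ge n^{-1}\sum_{j<n}x^j|z_n-a|_x^2$. Integrating,
\[
D_n\ge|z_n-a|^2_{\bar\Gamma}\ge\Lambda\langle a,z_n-a\rangle^2\ge\Lambda(1-|z_n|)^2 .\qedhere
\]
\end{proof}

\subsection{Non-increasing gains}

We use two kinds of start. Write $u_n=Pu_0$ when $u_{-1}=u_0$, and $u_n=Qu_0$ when $u_{-1}=0$. Let $R=\max\{\|P\|,\|Q\|\}\le\risk$. We may assume $R\le1$.

\emph{Step 1: time reversal.} Let $\widetilde G_i=G_{n+1-i}$, a non-decreasing sequence. Define $\chi_i=-\widetilde G_if_{i-1}$ recursively, with $f_i$ as in \eqref{eq:defs}. Equivalently,
\[
\widetilde G_i^{-1}\chi_i+\sum_{l=1}^{i-1}A_{i-1-l}\chi_l=-a,\qquad1\le i\le n .
\]
Take the inner product of \eqref{eq:system} with $\chi_{n+1-i}$ and sum over $1\le i\le n$. All the matrices are symmetric, so the vector multiplying $\Delta_l$ on the left is
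\[
G_l^{-1}\chi_{n+1-l}+\sum_{i=l+1}^nA_{i-1-l}\chi_{n+1-i}=-a .
\]
Therefore
\[
\langle a,u_n-u_0\rangle=\sum_{i=1}^n\big\langle\chi_{n+1-i},\,u_0+\Gamma_{i-1}(u_0-u_{-1})\big\rangle .
\]
For the two kinds of start this reads $P^\top a=z_n$ and $Q^\top a=f_n$. In particular $|z_n|\le R$ and $|f_n|\le R$.

\emph{Step 2: monotonicity.} For $i<n$,
\[
\langle\chi_i,f_i+f_{i-1}\rangle=-f_{i-1}^\top\widetilde G_i(f_i+f_{i-1})
\le\tfrac12|f_i|^2_{\widetilde G_i}-\tfrac12|f_{i-1}|^2_{\widetilde G_i}
\le\tfrac12|f_i|^2_{\widetilde G_{i+1}}-\tfrac12|f_{i-1}|^2_{\widetilde G_i}.
\]
The sum of these terms is at most $T=\frac12|f_{n-1}|^2_{\widetilde G_n}$. The term with $i=n$ equals $\langle\chi_n,f_n\rangle-2T$. Applying \eqref{eq:energy} with $m=n-1$ and with $m=n$ gives
\[
|z_{n-1}|^2\le1+T,\qquad |z_n|^2+D_n\le1-T+\langle z_n-z_{n-1},f_n\rangle .
\]
When we add these inequalities, $T$ cancels, and with it all dependence on the size of the gains. Using $\pm\langle z,f_n\rangle-|z|^2\le|f_n|^2/4$ twice, we obtain $D_n\le2+|f_n|^2/2\le5/2$. Lemma~\ref{lem:energy} now gives $\Lambda(1-R)^2\le5/2$, which proves (i).\qed

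\subsection{Stable gains}

Let $\Gamma_-=\int(1+x)^{-1}\Xi\,\rmd\nu$. We first show that every stable gain satisfies
\begin{equation}\label{eq:stable}
2G^{-1}\succeq\Id+2\Gamma_- .
\end{equation}
Take $G_i\equiv G$ and $u_{-1}=u_0$ in \eqref{eq:system}. The increments are bounded, so for $|r|<1$,
\[
\Big\{G^{-1}+\frac r{1-r}\Id+\int\frac{r\,\Xi(x)}{1-rx}\,\nu(\rmd x)\Big\}\sum_{i\ge1}r^{i-1}\Delta_i=-\frac{u_0}{1-r}.
\]
Since $u_0$ is arbitrary, the symmetric matrix in braces is invertible for all $r\in(-1,0]$. It is positive definite at $r=0$, hence on the whole interval. Letting $r\to-1$ gives \eqref{eq:stable}.

Now start from $u_{-1}=u_0=a$ and take $\chi_i=\Delta_i$ in \eqref{eq:defs}. Then $z_i=u_i$ and $f_{i-1}=-G_i^{-1}\chi_i$. By \eqref{eq:stable} and the relation $(1+x)w_{i-1}+\chi_i=w_i+w_{i-1}$,
\[
0\ge2\langle\chi_i,f_{i-1}\rangle+|\chi_i|^2_{\Id+2\Gamma_-}
=|z_i|^2-|z_{i-1}|^2+\int\frac2{1+x}\langle\chi_i,w_i+w_{i-1}\rangle_x\,\nu(\rmd x).
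\]
Sum over $i$. As $E_n\ge0$ and $2/(1+x)\ge1$, we get $0\le D_n\le1-|u_n|^2$. Lemma~\ref{lem:energy} gives $\Lambda(1-|u_n|)^2\le1-|u_n|^2$. Hence $|u_n|\ge(\Lambda-1)/(\Lambda+1)$, which proves (ii).\qed

\subsection{The upper bound}

Let $G_i=\gamma\Id$ with $\gamma=1-\rho^{1/n}$, so that $n\gamma\le\log(1/\rho)$. Let $|u_{-1}|,|u_0|\le1$ and put $W_i=\sum_{j<i}\Gamma_j(u_{i-1-j}-u_{-1})$. The drag in \eqref{eq:linear} equals $W_{i+1}-W_i$, so
\[
u_{i+1}+\gamma W_{i+1}=(1-\gamma)(u_i+\gamma W_i)+\gamma^2W_i,\qquad W_0=0 .
\]
It follows that $|u_m|\le(1-\gamma)^m+2\gamma\max_{i\le m}|W_i|$. Moreover $\sum_{j<n}\|\Gamma_j\|\le n\operatorname{tr}\bar\Gamma\le nd\Lambda\le n\rho/6$. If $m\le n$ and $|u_i|\le2$ for all $i<m$, then $|W_i|\le n\rho/2$ for $i\le m$, and so
\[
|u_m|\le(1-\gamma)^m+\rho\log(1/\rho)\le2 .
\]
By induction this holds for $m=n$, where $(1-\gamma)^n=\rho$. This proves (iii).\qed

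\section{Proof of Theorem~\ref{thm:budget}}

\begin{lemma}\label{lem:memory}
For all $\ell\ge1$, $a^\top C_\ell\,a\ge(\alpha_a/N)^\ell\,a^\top\J a$.
\end{lemma}

\begin{proof}
Run a sweep at $\ts$ from $\zeta\sim\pi$. Let $f=a^\top S$, and let $\phi$ be as in the definition of $\alpha_a$. The statistic
\[
U=\sum_{s=0}^t\Big\{\sum_{i=1}^N\phi_s(\xi_s^i)-(N-1)\,p_s\phi_s\Big\}
\]
is a function of the cloud alone. Given $\zeta$ and the positions of the frozen particles, $U-\phi(\zeta)$ is a sum of $(N-1)(t+1)$ martingale differences, each with variance at most one. Thus $\E[U\mid\zeta]=\phi(\zeta)$ and $\Var(U)\le N\max\{\Var(\phi),t+1\}$. By (P1), $\Cov(Kf,f)=\Var(\E[f(\zeta)\mid\boldsymbol\xi])$. Hence
\[
\Cov(f,\phi)^2=\Cov\big(\E[f(\zeta)\mid\boldsymbol\xi],U\big)^2\le\Cov(Kf,f)\Var(U).
\]
This proves the case $\ell=1$. The general case follows from Jensen's inequality for the normalised spectral measure of $f$, which is carried by $[0,1]$.
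\end{proof}

Let $q=n(k-k_0)$ be the number of retained sweeps. By the inequality of arithmetic and geometric means, $B\ge\frac N2(q+k_0)\ge\frac N2(k_0+1)q^{1/(k_0+1)}$. Equivalently,
\begin{equation}\label{eq:amgm}
n(k-k_0)N^{k_0+1}\le\Big(\frac{2B}{k_0+1}\Big)^{k_0+1}.
\end{equation}
Since $\bar\Gamma\succeq C_{k_0+1}/q$, Lemma~\ref{lem:memory} and \eqref{eq:amgm} give
\[
\Lambda\ge\frac{a^\top\bar\Gamma a}{a^\top\I a}\ge\frac1{\delta_a}\Big(\frac{\alpha_a(k_0+1)}{2B}\Big)^{k_0+1}.
\]
Under either hypothesis of (i), Theorem~\ref{thm:local} forces $\Lambda\le10$. This is the first inequality in (i), and the second follows from $\rme^x\ge\rme x$.

For (ii) we use \cite[Theorem~1 and Proposition~2]{klsv}, which state the following. Suppose that the initial density, the transition densities and the potentials lie between positive constants. Then there are $N_{\min}$ and $c>0$, depending only on these constants, such that with $N'\ge N_{\min}$ non-frozen particles the spectrum of $K$ on mean-zero functions lies in $[0,\log^2(N')/(c\sqrt{N'})]$, for every horizon.

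Choose $N_0$ so that this bound is at most $1/2$. Then $C_\ell\preceq2^{-\ell}\J$, so $\bar\Gamma\preceq2^{-k}\J$ and $\Lambda\le1/(40d)$. Apply Theorem~\ref{thm:local}(iii) with $\rho=0.15$.\qed

\section{Proof of Proposition~\ref{prop:linear}}\label{app:linear}

In this appendix, $C,c>0$ and the constants in $O(\cdot)$ depend only on the quantities listed in Proposition~\ref{prop:linear}. In particular they do not depend on $t$.

\subsection{Locality of a sweep}

The first lemma is the usual martingale and coupling estimate for mixing chains; see, for example, \cite{kr}.

\begin{lemma}\label{lem:chain}
Let $(Y_r)_{r=0}^t$ be a Markov chain. Suppose that each transition kernel dominates $\kappa>0$ times a probability measure that does not depend on the starting point. For bounded $f$, put $b_r(f)=\sum_{q\ge r}(1-\kappa)^{q-r}\osc_q(f)$.
\begin{enumerate}[label=(\alph*),nosep]
\item $|\Cov(f(Y),f'(Y))|\le\sum_rb_r(f)b_r(f')$.
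\item If the kernel or initial law that generates $Y_r$ is changed by at most $\Delta$ in total variation, then $\E f(Y)$ changes by at most $\Delta\,b_r(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two copies that agree before time $r$ can be coupled so that they differ at time $q\ge r$ with probability at most $(1-\kappa)^{q-r}$. So $\E[f(Y)\mid Y_{0:r}]$, as a function of $Y_r$, has oscillation at most $b_r(f)$. This gives (b). It also bounds the $r$-th increment of the Doob martingale of $f(Y)$ by $b_r(f)$, and (a) follows by orthogonality of the increments.
\end{proof}

Say that $f$ is \emph{local at $s$} if $\|f\|_\infty\le C$ and $\osc_r(f)\le C\rme^{-c|r-s|}$ for all $r$. In that case $b_r(f)$ satisfies a bound of the same form. A \emph{local average} is a function $F=t^{-1}\sum_{s=0}^tf_s$ with each $f_s$ local at $s$. It satisfies $b_r(F)\le C/t$. The entries of $S_\theta/t$ and $\nabla S_\theta/t$ are local averages. Constants in statements about $F$ may depend on its locality constants. These deteriorate at each sweep, but there are only $nk$ sweeps.

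\begin{lemma}\label{lem:local}
Let $F$ be a local average. Uniformly in $\theta\neq\theta'$ and in the frozen path $z$:
\begin{enumerate}[label=(\alph*),nosep]
\item $K_\theta F$ is a local average;
\item $\|K_\theta F-K_{\theta'}F\|_\infty\le C|\theta-\theta'|$, and $|\theta-\theta'|^{-1/2}(K_\theta F-K_{\theta'}F)$ is a local average;
\item $F$ has variance at most $C/t$ under $K_\theta(z,\cdot)$ and under $\pi_\theta$;
\item $|\Cov(F,S)|\le C$ and $\pi_\theta F=\pi F+\Cov(F,S)(\theta-\ts)+O(|\theta-\ts|^{3/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
A sweep is made of two chains to which Lemma~\ref{lem:chain} applies. The forward chain of generations $\xi_r^{1:N}$ has $\kappa=\rme^{-L(N-1)}$, and $z_r$ enters only the kernel that generates $\xi_r^{1:N}$. Given the cloud, the indices of $\zeta'$ form a chain in reversed time with $\kappa=\rme^{-4L}$, and each generation enters at most two of its kernels. By \textbf{A}\ref{ass}, the kernels of both chains are $C$-Lipschitz in $\theta$ in total variation.

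Let $f$ be local at $s$. Altering generation $r$ changes $f(\zeta')$ by at most $\osc_r(f)$ for fixed indices, and it changes at most two backward kernels. By Lemma~\ref{lem:chain}(b), $\E[f(\zeta')\mid\boldsymbol\xi]$ is therefore local at $s$ as a function of the generations. The same lemma, applied to the forward chain, shows that $K_\theta f$ is local at $s$. This gives (a).

Changing $\theta$ to $\theta'$ in one kernel at a time gives $\|K_\theta f-K_{\theta'}f\|_\infty\le C\min\{1,|\theta-\theta'|\}$. Hence
\[
\osc_r(K_\theta f-K_{\theta'}f)\le C\min\{|\theta-\theta'|,\rme^{-c|r-s|}\}\le C|\theta-\theta'|^{1/2}\rme^{-c|r-s|/2},
\]
which gives (b).

The first bound in (c) follows by conditioning on the cloud and applying Lemma~\ref{lem:chain}(a) to each of the two chains. Under $\pi_\theta$ the path is Markov, with transition densities proportional to $m_{s,\theta}(x,x')$ times a positive function of $x'$. So Lemma~\ref{lem:chain} applies with $\kappa=\rme^{-2L}$, which gives the second bound.

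For (d), any bounded function $\varphi$ satisfies $\nabla_\theta\,\pi_\theta\varphi=\Cov_{\pi_\theta}(\varphi,S_\theta)$. By Lemma~\ref{lem:chain}(a), this has norm at most $C\sum_q\osc_q(\varphi)$. Apply this bound to $f$, to $\sigma_{r,\theta}$ and to their product, and recall that $\sigma_{r,\theta}$ is Lipschitz in $\theta$. It follows that $\theta\mapsto\Cov_{\pi_\theta}(f,\sigma_{r,\theta})$ is $C$-Lipschitz. By Lemma~\ref{lem:chain}(a) it is also bounded by $C\rme^{-c|r-s|}$. Taking the geometric mean of the two bounds and summing over $r$ shows that $\nabla_\theta\,\pi_\theta f$ is bounded and $\frac12$-H\"older, with constant $C$. This gives (d).
\end{proof}

\subsection{Linearisation}

Put $\omega=\varepsilon^{3/2}+t^{-1/2}$, and write $X\approx X'$ if $\E|X-X'|\le C\omega$. By Lemma~\ref{lem:local}(d), (P1) and \eqref{eq:louis}, the matrices $\I$ and $\Gamma_j$ have norm at most $C$. Hence $|u_i|\le C\varepsilon$ for $i\le n$. Let $\zeta[i,\ell]$ be the path after $\ell$ sweeps of iteration $i$, so that $\zeta[i+1,0]=\zeta[i,k]$. We prove by induction over the sweeps that $\theta_i\approx\ts+u_i$ and that, for every deterministic local average $F$,
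\begin{equation}\label{eq:induction}
F(\zeta[i,\ell])\approx\pi F+\Cov(F,S)u_i-\sum_{j=0}^i\Cov(K^{jk+\ell}F,S)(u_{i-j}-u_{i-j-1}).
\end{equation}
For $i=\ell=0$ the right-hand side is $\pi F+\Cov(F,S)u_{-1}$, and the claim follows from Lemma~\ref{lem:local}(c,d). The right-hand sides for $(i,k)$ and $(i+1,0)$ coincide.

\emph{One sweep.} Let $\zeta=\zeta[i,\ell]$, $\zeta'=\zeta[i,\ell+1]$ and $\vartheta=\ts+u_i$. The point $\vartheta$ is deterministic. By Lemma~\ref{lem:local}(c,b),
\[
F(\zeta')\approx K_{\theta_i}F(\zeta)\approx K_\vartheta F(\zeta)=KF(\zeta)+F_1(\zeta),\qquad F_1=K_\vartheta F-KF .
\]
The function $\varepsilon^{-1/2}F_1$ is a deterministic local average. By \eqref{eq:induction}, its value at $\zeta$ is within $O(\varepsilon+\omega)$ of its $\pi$-mean in $L^1$. By Lemma~\ref{lem:local}(d), its $\pi_\vartheta$-mean is within $O(\varepsilon)$ of its $\pi$-mean. Hence $F_1(\zeta)\approx\pi_\vartheta F_1$. Since $\pi_\vartheta K_\vartheta=\pi_\vartheta$ and $\pi K=\pi$, Lemma~\ref{lem:local}(d) gives
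\[
\pi_\vartheta F_1=\pi_\vartheta(F-KF)\approx\Cov(F-KF,S)u_i .
\]
Combining this with \eqref{eq:induction} for $KF$ proves \eqref{eq:induction} for $F$ at $(i,\ell+1)$.

\emph{The parameter update.} For $1\le\ell\le k$, (P2) and Lemma~\ref{lem:local}(c) give $\widehat S[i,\ell]/t\approx S_{\theta_i}(\zeta[i,\ell])/t$. Next, $S_\theta/t$ has bounded first and second derivatives in $\theta$. Using these bounds, and then \eqref{eq:induction} for $\nabla S/t$,
\[
\frac{\widehat S[i,\ell]}t\approx\frac{S(\zeta[i,\ell])}t+\frac{\nabla S(\zeta[i,\ell])}t\,u_i\approx\frac{S(\zeta[i,\ell])}t+\frac{\pi(\nabla S)}t\,u_i .
\]
Apply \eqref{eq:induction} to $S/t$, and use $\pi S=0$ and \eqref{eq:louis}. This gives
\[
\frac{\widehat S[i,\ell]}t\approx-\I u_i-\sum_{j=0}^iC_{jk+\ell}(u_{i-j}-u_{i-j-1}).
\]
Averaging over $k_0<\ell\le k$ and comparing \eqref{eq:ascent} with \eqref{eq:linear} gives $\theta_{i+1}\approx\ts+u_{i+1}$. This completes the induction.\qed

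\section{Proof of Theorem~\ref{thm:example}}

In this appendix, $C$ and the constants in $O(\cdot)$ are absolute.

\subsection{The dynamics of one coordinate}

The transition density does not depend on its starting point. So a sweep acts independently on the coordinates $1\le s\le t$. At coordinate $s$ it adds $N-1$ independent signs of mean $\mu=\tanh\theta$ to the frozen sign $z$, and selects one of the $N$ signs with weights $1+hx$, where $h=h_s$.

If the $N$ signs have average $\bar x$, the selected sign has mean $\psi_h(\bar x)$, where $\psi_h(x)=(x+h)/(1+hx)$. The posterior mean is $\psi_h(\mu)$. The chain has two states and preserves the posterior, so its mean after $\ell$ sweeps is
\[
\Psi_\ell(z,h)=\psi_h(\mu)+\lambda(h)^\ell\{z-\psi_h(\mu)\},
\]
where
\[
\lambda(h)=\frac12\E[\psi_h(\bar x_+)-\psi_h(\bar x_-)]=\frac1N\,\E\frac{1-h^2}{(1+h\bar x_+)(1+h\bar x_-)} .
\]
Here $\bar x_\pm\in[-1,1]$ are the averages for $z=\pm1$ with the same new signs. For $|h|\le1/10$ we have $0\le\lambda(h)\le11/(9N)<2/3$, and the first two derivatives of $\lambda$ are bounded. So the first two derivatives of $\Psi_\ell$ in $h$ are bounded uniformly in $\ell$, $N$ and $\mu$. Since $\Psi_\ell$ is affine in $z$,
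\begin{equation}\label{eq:taylor}
\Psi_\ell(z,h)=\mu+N^{-\ell}(z-\mu)+h(c_1+c_2z)+O(h^2),
\end{equation}
where $c_1$ and $c_2$ are bounded and depend only on $(\ell,N,\mu)$.

Let $\mathcal F_i$ be the history at the start of iteration $i$. The score is $S_\theta=\sum_{s=1}^t(x_s-\mu)$. Given $\mathcal F_i$, the coordinates of each path in that iteration are independent. By (P2), therefore,
\begin{equation}\label{eq:noise}
\Var(H_i\mid\mathcal F_i)\le1/t .
\end{equation}

\subsection{The lower bound}

Let $\mu_i=\tanh\theta_i$. For the frozen path $\zeta$ at the start of iteration $i$, put $\bar\zeta_i=t^{-1}\sum_{s=1}^t\zeta_s$ and $\hat\zeta_i=t^{-1}\sum_{s=1}^th_s\zeta_s$. Given $\mathcal F_i$, the standard deviations of $\bar\zeta_{i+1}$, $\hat\zeta_{i+1}$ and $H_i$ are at most $t^{-1/2}\le\delta$. Also $h_s^2\le\delta$, and $|t^{-1}\sum_sh_s|\le\delta$ by \eqref{eq:data}.

By \eqref{eq:taylor}, $\E[\hat\zeta_{i+1}\mid\mathcal F_i]=N^{-k}\hat\zeta_i+O(\delta)$. Since $|\hat\zeta_0|\le\delta$ and $N^{-k}\le1/2$, we get $\E|\hat\zeta_i|\le C\delta$ for all $i$. Averaging \eqref{eq:taylor} over the coordinates now gives
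\begin{equation}\label{eq:mean}
\bar\zeta_{i+1}=N^{-k}\bar\zeta_i+(1-N^{-k})\mu_i+e_i',\qquad H_i=b\,(\bar\zeta_i-\mu_i)+e_i'',
\end{equation}
where $b=(k-k_0)^{-1}\sum_{\ell=k_0+1}^kN^{-\ell}$ and $\E|e_i'|+\E|e_i''|\le C\delta$. Put $\Gamma=b/(1-N^{-k})$, so that $N^{-k_0-1}/(k-k_0)\le\Gamma\le1$. Eliminating $\mu_i$ yields
\[
H_i=\Gamma(\bar\zeta_i-\bar\zeta_{i+1})+e_i,\qquad\E|e_i|\le C\delta .
\]
Thus the gradient estimates telescope up to errors of order $\delta$, wherever the parameter goes.

Let $q_i=1-\bar\zeta_i\ge0$, so that $q_0=0$. Let $\bar\gamma=\sum_{i=1}^{n+1}\gamma_i$ and $\mathcal E=\sum_{i=1}^n\gamma_i|e_{i-1}|$, so that $\E\mathcal E\le C\delta\bar\gamma$. Summation by parts and the monotonicity of the steps give, for $1\le j\le n$,
\[
\theta_j\ge\Gamma\sum_{i=1}^j\gamma_i(q_i-q_{i-1})-\mathcal E\ge\Gamma\gamma_jq_j-\mathcal E .
\]
If $\theta_{j-1}<0$, then \eqref{eq:mean} gives $q_j\ge\frac12-|e_{j-1}'|$. If also $\theta_j<0$, then $|e_{j-1}'|+\mathcal E/(\Gamma\gamma_j)>\frac12$. By Markov's inequality,
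\[
\prob(\theta_j<0)\le\prob(\theta_{j-1}\ge0)+2C\delta\Big(1+\frac{\bar\gamma}{\Gamma\gamma_j}\Big).
\]
Multiply by $\gamma_{j+1}/\bar\gamma$ and sum over $1\le j\le n$. Using $\theta_0=0$ and $\gamma_{j+1}\le\gamma_j$, we obtain
\[
\prob(\theta_\varpi<0)\le\prob(\theta_\varpi\ge0)+4Cn\delta/\Gamma .
\]
As $v$ decreases on $[0,\infty)$, it follows that $\mathcal G\ge\prob(\theta_\varpi\ge0)\ge\frac12-2Cn\delta/\Gamma$. The lower bound on $\Gamma$ and \eqref{eq:amgm} prove (i).

\subsection{The upper bound}

Let $\Phi(\theta)=\theta+v'(\theta)/\delta$. By \eqref{eq:gradient}, $|v'|\le2\delta$, and $\Phi$ is Lipschitz on $\mathbb{R}$ with an absolute constant $L_\Phi\ge2$. For $\theta\in[\ts,0]$ we have $7/16\le1-\mu^2\le1$. Hence \eqref{eq:gradient} gives
\[
v'(\theta)=-\delta\,\kappa(\theta)(\theta-\ts),\qquad \tfrac1{11}\le\tfrac12\big(\tfrac7{16}\big)^2\le\kappa(\theta)\le1 .
\]
So the orbit of $0$ under $\Phi$ stays in $[\ts,0]$ and is within $(10/11)^j$ of $\ts$ after $j$ steps. Also $v(\ts)-v(0)\ge\delta/352$, because $|\ts|\ge1/4$.

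Fix $A\ge1$. Take $k=k_0+1$, $N=\lceil2(A/\delta)^{1/k}\rceil$ and $t\ge A^2\delta^{-2}$. Then $\lambda(h_s)^k\le\delta/A$ for all $s$ and $\theta$. The conditional bias of $H_i$ is thus at most $2\delta/A$, and \eqref{eq:noise} gives $\E|H_i-v'(\theta_i)|\le3\delta/A$. Comparing the iterates with the orbit of $0$,
\[
\E|\theta_j-\ts|\le(10/11)^j+3L_\Phi^j/A,\qquad\text{so}\qquad
\mathcal G\le704\Big(\frac{11}{n+1}+\frac{3L_\Phi^n}{A}\Big).
\]
Choose $n$, and then $A$, depending only on $\tau$, so that the right-hand side is at most $\tau$. The budget is $B=nk(N-1)\le2An\,k\,\delta^{-1/k}$, which proves (ii).

For the last assertion of the theorem, take $\tau=1/4$ in (ii). In the other direction, let $C\ge1$ be the constant in (i). Then $\mathcal G\le1/4$ forces
\[
B\ge\tfrac12(k_0+1)(4C\delta)^{-1/(k_0+1)}\ge(8C)^{-1}(k_0+1)\,\delta^{-1/(k_0+1)} ,
\]
which completes the proof.\qed

\end{document}
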